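# Bayes-optimal clustering from linearly many observations in Gaussian copula mixtures with non-Gaussian generators

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies location-scale copula mixtures in high dimension when the generators of the marginals, the Gaussian copula and the number of clusters are all unknown. We assume that the copula is well conditioned and common to the clusters, that the proportions and the distances between clusters are bounded above and below, and that each coordinate carries only a small part of the separation. For regular non-Gaussian generators, a polynomial-time algorithm finds the number of clusters and comes within any fixed accuracy of the Bayes risk from a number of observations proportional to the dimension. No sparsity is assumed, and this order is optimal. With Gaussian generators the same problem is believed to need a quadratic sample size. When the copula varies across clusters and the centers are separated, a variant recovers the number of clusters, their proportions and their centers.

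**Keywords:** copula; semiparametric; mixture model; clustering; high dimension; computational gap.

## 1 Introduction

Clusters are often described by many variables, each of which says little about the cluster while being correlated with the others. The difference between clusters must then be told apart from the dependence within them. For Gaussian mixtures with an unknown covariance matrix in dimension $d$, about $d$ observations contain enough information to do so, but efficient algorithms are conjectured to need about $d^2$ [3].

Mazo and Averyanov [11], extending [10], proposed a more flexible model. Each cluster has a parametric copula, and its marginals are shifted and rescaled copies of unknown densities called generators. They asked whether the model can be fitted in high dimension, naming the Gaussian copula as a candidate, and how the number of clusters can be chosen. Their model contains the Gaussian mixture and has $d$ unknown functions besides, so one would expect it to be harder.

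In this paper we show that, away from Gaussian generators, it is easier. Suppose that the clusters share a well-conditioned Gaussian copula, that their proportions and mutual distances are bounded above and below, and that the separation is spread over many coordinates. For regular non-Gaussian generators, we recover the number of clusters and the posterior probabilities in polynomial time from $O(d)$ observations, to any fixed accuracy. The resulting rule is nearly as good as that of an oracle who knows all the parameters. The reason is that a shift of a non-Gaussian variable acts nonlinearly on its normal score, and no change of the correlation matrix can imitate this.

Section 2 reviews earlier work and presents the model. Section 3 gives the algorithms, Section 4 their guarantees and Section 5 the lower bounds. Open problems and a summary follow. The proofs are in the Appendix.

## 2 Mixture models in high dimension

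### 2.1 A review of earlier results

The first kind of model is the Gaussian mixture with a common unknown covariance matrix. The known polynomial-time guarantees from a nearly linear sample size need sparsity and a good initial value [2], or a squared separation much larger than the top eigenvalue of the covariance; see the review in [3]. Without such conditions, Davis, Díaz and Wang [3] attain the optimal error exponent with a Max-Cut program from about $d$ observations, and with a spectral method from about $d^2$. They conjecture that efficient methods cannot close this gap. Low-degree lower bounds support the conjecture [8].

The second kind is semiparametric. In [18, 19] the data become a Gaussian mixture after an unknown increasing transformation of each coordinate. The shift then takes place on the Gaussian scale, so the hard instances of [3] remain. Elliptical clusters with a structured precision matrix are treated in [5], and supervised classification with a common Gaussian copula in [20].

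The third kind is a low-rank matrix observed in independent non-Gaussian noise. Transforming the entries before computing eigenvectors lowers the detection threshold by a factor given by the Fisher information [6, 14]. The transformation can be learned from the data [12] and analysed through orthogonal polynomials [4]. We borrow the idea of entrywise transformations from this literature. There, non-Gaussianity improves a constant. Here the noise has an unknown dependence, and non-Gaussianity lowers the exponent of $d$. We know of no earlier result of this kind.

### 2.2 The model of interest

Let $\gamma$ be the standard normal law and $\Phi$ its distribution function. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_q$ for $L^q$ norms and $\odot$ for the entrywise product of matrices.

The generators $g_1,\dots,g_d$ have mean zero, variance one and distribution functions $G_j$. Put $Q_j=G_j^{-1}\circ\Phi$. The model of [11] with Gaussian copulas is
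$$X_j=\mu_{j,Z}+\sigma_{j,Z}\,Q_j(N_j),\qquad j=1,\dots,d, \tag{1}$$
where $P(Z=z)=\pi_z$ for $z=1,\dots,K$ and, given $Z=z$, the vector $N$ is centered Gaussian with correlation matrix $R_z$. We observe $n$ independent copies of $X$. The Bayes rule maximizes $w_z(x)=P(Z=z\mid X=x)$.

Our algorithms use only ranks, so we may take $\mu_{j,1}=0$ and $\sigma_{j,1}=1$. It is convenient to write
$$\sigma_{j,z}=e^{b_{j,z}},\qquad \mu_{j,z}=a_{j,z}\int_0^1e^{y\,b_{j,z}}\,dy,\qquad \delta_{j,z}=(a_{j,z},b_{j,z}).$$
To first order, $\delta_{j,z}$ is $(\mu_{j,z},\log\sigma_{j,z})$. Set
$$\delta_z=(\delta_{j,z})_{j\le d}\in\mathbf R^{2d},\qquad \epsilon_j=\max_z\|\delta_{j,z}\|,\qquad \epsilon=\max_j\epsilon_j .$$
Finally, define the functions
$$v_j=1/Q_j',\qquad u_j=Q_j/Q_j',\qquad V_{j,z}=a_{j,z}v_j+b_{j,z}u_j . \tag{2}$$
The function $V_{j,z}$ is the first-order displacement of cluster $z$, read on the normal scale. For the normal generator, $v_j=1$ and $u_j(t)=t$.

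## 3 Estimation

### 3.1 Description of the learning algorithms

Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials, and let $[t]_m$ denote $t$ clipped to $[-m,m]$. For an array $s=(s_{jk})_{j\le d,\,k\ge1}$, a matrix $R$ and $t\in\mathbf R^d$, put
$$V^s_j=\sum_k s_{jk}\frac{h_{k-1}}{\sqrt k},\qquad S(s,R,t)=\sum_{j,k}s_{jk}h_k(t_j)+\sum_jV^s_j(t_j)\,\big((R^{-1}-I)t\big)_j . \tag{3}$$
Vectors of $\mathbf R^{dm}$ are viewed as arrays with $k\le m$. The block index $1$ refers to degree $k=1$, and the block index $+$ to degrees $2,\dots,m$.

**Algorithm 1.** Given integers $m$ and $D$, put $\tau=m^{-m}$ and split the sample into three equal parts.

1. Compute the empirical marginals $\hat F_j$ of the first part. Define the normal scores $\hat N_j(x)=[\Phi^{-1}(\hat F_j(x_j))]_m$.
2. On the second part, compute the sample covariance matrix $\hat\Gamma$ of the vector $(h_k(\hat N_j))_{j\le d,\,k\le m}$.
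3. Form
$$\hat B=\hat\Gamma_{++}-\operatorname{diag}\big(\hat\Gamma_{11}^{\odot2},\dots,\hat\Gamma_{11}^{\odot m}\big).$$
Let the diagonal matrix $\hat\Lambda$ hold the $r$ eigenvalues of $\hat B$ that exceed $\tau$, and let $\hat U$ hold corresponding orthonormal eigenvectors. Put
$$\hat W_1=\hat\Gamma_{1+}\hat U\hat\Lambda^{-1},\qquad \hat W=\begin{pmatrix}\hat W_1\\ \hat U\end{pmatrix},\qquad \hat R=\hat\Gamma_{11}-\hat W_1\hat\Lambda\hat W_1^\top .$$
4. Let $Y(x)\in\mathbf R^r$ have coordinates $S(\hat s,\hat R,\hat N(x))$, where $\hat s$ runs over the columns of $\hat W$.
5. On the third part, center $Y$ at its coordinatewise sample median and fit a Gaussian mixture as described below. Return its number of components $\hat K$, proportions $\hat\pi_z$ and means $\hat\xi_z$. Return also its posterior probabilities $\hat w_z(x)$, evaluated at the centered $Y(x)$.

If $r=0$, $r>D$ or $\hat R$ is singular, the algorithm returns one cluster.

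The fit in step 5 is over the compact set $\Theta$ of Gaussian mixtures on $\mathbf R^r$ with proportions at least $1/D$, means of norm at most $D$ and at least $1/D$ apart, and covariance eigenvalues in $[1/D,D]$. Over a finite $1/m$-net of $\Theta$, we minimize the largest difference between the model and empirical distribution functions on the grid $m^{-1}\mathbf Z^r\cap[-m,m]^r$.

**Algorithm 2.** Follow Algorithm 1, with steps 3 and 4 replaced as follows. Let $\hat U$ hold the $r$ left singular vectors of $\hat\Gamma_{1+}$ whose singular values exceed $\tau$, and put $Y=\hat U^\top\hat N$. Return also the centers $\hat\nu_z=\hat U(\hat\xi_z-\sum_y\hat\pi_y\hat\xi_y)$, with $\hat\nu_1=0$ when one cluster is returned.

For fixed $m$ and $D$, the main costs are sorting the coordinates and forming and decomposing matrices of order at most $dm$. Both algorithms therefore run in polynomial time.

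### 3.2 Heuristics underlying the learning algorithms

Within a cluster, Mehler's formula gives
$$\operatorname{Cov}\big(h_k(N_i),h_l(N_j)\big)=1_{\{k=l\}}R_{ij}^k . \tag{4}$$
Mixing adds a matrix $B$ of rank at most $K-1$. With a common copula, the blocks of $\hat\Gamma$ are thus close to $1_{\{k=l\}}R^{\odot k}+B_{kl}$.

In the first block, $R$ and $B_{11}$ are confounded. But the entries of $B_{11}$ are small, and an entrywise power of order $k\ge2$ erases them even in operator norm. Hence $\hat\Gamma_{11}^{\odot k}$ estimates $R^{\odot k}$, and step 3 isolates $B_{++}$.

The matrix $B_{++}$ vanishes when all the $V_{j,z}$ are constant, as they are for shifts of Gaussian generators. Otherwise it reveals the cluster directions and allows $B_{11}$ to be separated from $R$. Step 4 then computes approximately sufficient statistics. Algorithm 2 uses only off-diagonal blocks, to which no Gaussian copula contributes.

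## 4 Clustering under non-Gaussian generators

Fix a constant $M\ge1$ and a class $\mathcal G$ containing the generators.

**Assumption 1.** *Every $g\in\mathcal G$ is positive and continuous on $\mathbf R$. The associated functions $v$ and $u$ in (2) are $M$-Lipschitz and bounded by $M$ at zero. As $g$ ranges over $\mathcal G$, the derivatives $v'$ and $u'$ form a relatively compact subset of $L^2(\gamma)$.*

The compactness is automatic when $\mathcal G$ is finite.

**Assumption 2.** *For all $z\ne z'$, $M^{-1}\le\|\delta_z-\delta_{z'}\|\le M$. For all $z$, $\pi_z\ge M^{-1}$ and $M^{-1}I\preceq R_z\preceq MI$.*

The case $K=1$ is allowed. The correlation matrices may be dense, and their top eigenvalues may exceed the squared separation.

**Assumption 3.** *For every $x\in\mathbf R^K$,*
$$\sum_j\operatorname{Var}_\gamma\Big(\sum_zx_zV_{j,z}\Big)\ \ge\ M^{-1}\Big\|\sum_zx_z\delta_z\Big\|^2 .$$

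This is the non-Gaussianity condition, as the next statement shows.

**Proposition 1.** *If $g$ satisfies Assumption 1 and is not normal, then $\min_{a^2+b^2=1}\operatorname{Var}_\gamma(av+bu)>0$.*

*Proof.* It suffices to show that $av+bu=(a+bQ)/Q'$ is not constant. If $b\neq0$, it changes sign, because $Q$ maps $\mathbf R$ onto $\mathbf R$. If $b=0$, it is constant only when $Q$ is affine, that is, when $g$ is normal. □

**Theorem 1.** *Let $\mathcal G$ satisfy Assumption 1. There is a constant $D$, depending only on $M$, such that for every $\alpha>0$ the following holds for all $m\ge m_0(\alpha,M,\mathcal G)$. Suppose that Assumptions 2 and 3 hold, that $R_1=\dots=R_K$, and that*
$$n\ge e^{m^3}d,\qquad \epsilon\le e^{-m^3}. \tag{5}$$
*Then, with probability at least $1-\alpha$, Algorithm 1 returns $\hat K=K$ and, after relabelling,*
$$\sum_z\int|\hat w_z(x)-w_z(x)|\,P(X\in dx)\le\alpha .$$
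*On this event the rule $\arg\max_z\hat w_z$ misclassifies a new observation with probability at most the Bayes risk plus $\alpha$.*

The constant $e^{m^3}$ does not depend on $d$ or $n$. To cluster the sample itself, one may train on a small fixed fraction of it and apply the rule to the rest. Proposition 1 and Theorem 1, with $M$ enlarged, give the following.

**Corollary 1.** *Let $\mathcal G$ be a finite set of non-normal generators satisfying Assumption 1. Consider models with a common copula that satisfy Assumption 2, with $\epsilon\to0$ and $n/d\to\infty$. If $D$ is a large enough constant and $m\to\infty$ slowly enough, then $P(\hat K=K)\to1$ and the excess over the Bayes risk tends to zero in probability.*

The condition on $\epsilon$ holds whenever the separation is spread evenly over a growing number of coordinates. Some such condition is needed. If $R=I$ and the clusters differ in one coordinate only, the mixture is a single cluster with another generator.

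We now let each cluster have its own copula. Define the centers
$$\nu_{j,z}=\int\Big(V_{j,z}-\sum_y\pi_yV_{j,y}\Big)d\gamma .$$
To first order, $\nu_z$ is the mean of the normal scores in cluster $z$.

**Theorem 2.** *In Theorem 1, replace the equality of the $R_z$ by the condition $\|\nu_z-\nu_{z'}\|\ge M^{-1}$ for $z\neq z'$. Then, with probability at least $1-\alpha$, Algorithm 2 returns $\hat K=K$ and, after relabelling, $|\hat\pi_z-\pi_z|+\|\hat\nu_z-\nu_z\|\le\alpha$ for all $z$.*

In the location model of [10], the new condition follows from Assumption 2. Indeed, there $\nu_{j,z}-\nu_{j,z'}=(\mu_{j,z}-\mu_{j,z'})\int v_j\,d\gamma$. Jensen's inequality gives $\int v_j\,d\gamma\ge1$, since $\int Q_j'\,d\gamma=\int tQ_j\,d\gamma\le1$.

**Example 1.** The Laplace, logistic and Student generators (with more than two degrees of freedom) satisfy Assumption 1; see Section A.8. Corollary 1 applies to them.

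**Example 2.** If $Q$ is twice continuously differentiable with $Q'>0$, and is affine on each tail, Assumption 1 holds. Corollary 1 thus covers generators arbitrarily close to the normal one, with constants that depend on the generator.

**Example 3** (Counter-example). For a normal generator, $\operatorname{Var}_\gamma(av+bu)=b^2$. Assumption 3 fails if all generators are normal and the clusters differ only in location. When $K=2$ and $\mathcal G$ is finite, it holds for $M$ large enough as soon as a fixed fraction of $\|\delta_2\|^2$ comes from non-normal coordinates or from changes of scale.

## 5 Lower bounds

The condition $n/d\to\infty$ in Corollary 1 cannot be weakened, even with labelled data.

**Theorem 3.** *Fix $C_0>0$ and a generator $g$ satisfying Assumption 1. For $\xi\in\{\pm1\}^d$, consider (1) with $K=2$, equal proportions, $R_z=I$, all generators equal to $g$, unit scales and $\mu_{j,2}=\xi_j/\sqrt d$. There is $c>0$ such that the following holds for all large $d$ and all $n\le C_0d$. For every procedure that receives the sample and its labels and returns a rule with values in $\{1,2\}$, there is a $\xi$ for which the expected error, under the better of the two labellings, exceeds the Bayes risk by at least $c$.*

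The next statement shows what happens without Assumption 3. It is essentially known [3, 8], and we include a short proof for our parametrization. Fix $\rho\in(0,1)$. Under $\mathbb Q$, the observations are $N(0,I)$. Under $\mathbb P$, a uniform $\xi\in\{\pm1\}^d$ is drawn, and the observations come from the equal mixture of the two laws $N(\pm\rho\,\xi/\sqrt d,\ I-\rho^2\xi\xi^\top/d)$.

**Proposition 2.** *If $n\kappa^2/d^2\to0$, then $|E_{\mathbb P}F-E_{\mathbb Q}F|=o(1)\,(\operatorname{Var}_{\mathbb Q}F)^{1/2}$ uniformly over polynomials $F$ of the sample of degree at most $\kappa$.*

Both hypotheses are models (1) with a common copula. They satisfy Assumptions 1 and 2 for a suitable $M$, and $\epsilon=O(d^{-1/2})$. The Bayes risk under $\mathbb P$ is $\Phi(-\rho/\sqrt{1-\rho^2})$, which is small for $\rho$ near one. Yet polynomials of polylogarithmic degree cannot tell one cluster from two when $n\le d^{2-c}$. This is the standard evidence of computational hardness [7]. It is not a proof that every efficient algorithm fails.

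## 6 Open problems and challenges

**Constants.** The constants in (5) are very large, and we have not tested the algorithms numerically. We do not know the best dependence on $\alpha$, nor how the sample size passes from $d$ to $d^2$ as the generators approach the normal one.

**Cluster-specific copulas.** Theorem 2 does not claim the Bayes risk. The Bayes rule then involves the differences $R_z^{-1}-R_{z'}^{-1}$, which have of order $d^2$ free parameters.

**Other copulas.** The method rests on (4). Whether vine or non-Gaussian factor copulas offer a similar identity is open.

## 7 Summary

We considered location-scale mixtures with an unknown, common and well-conditioned Gaussian copula, in which a bounded separation is spread over many coordinates. For regular non-Gaussian generators, the number of clusters and the Bayes rule can be learned in polynomial time as soon as $n/d\to\infty$, and this condition is necessary. Within this class, the conjectured quadratic cost of unknown dependence is a feature of Gaussian marginals.

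## A Appendix

### A.1 Conventions

Up to Section A.6, we consider a sequence of models indexed by $m\to\infty$ that satisfy Assumptions 1–3 and (5). The constants $C,c$ depend only on $M$ and may change from line to line. We have $K\le M$ and $\sum_j\epsilon_j^2\le C$. We write $P_z$ and $E_z$ for the law and expectation in cluster $z$.

A quantity is *negligible* if its norm is $O(e^{-cm^2})$, and $\approx$ means equality up to such a quantity. It stays negligible after multiplication by $(Cm)^{Cm}$, and in particular by $\tau^{-1}$. Note also that $C^m\tau\to0$.

The identity $\sqrt{k!}\,h_k(t)=\int(t+iy)^k\,d\gamma(y)$ gives
$$|h_k(t)|\le(|t|+\sqrt k)^k/\sqrt{k!}. \tag{6}$$
Hence $\|h_k\|_8\le C^k$, and $\|h_k([\cdot]_m)-h_k\|_4$ is negligible uniformly in $k\le m$.

### A.2 Variance inequalities

For a vector $p=(p_j(N_j))_j$, put $|p|_2^2=\sum_j\|p_j\|_4^2$ and $|p|_\infty=\max_j\|p_j\|_4$. Part (a) below is a form of the spectral gap of the Gaussian Gibbs sampler [1].

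**Lemma 1.** *Let $N\sim N(0,R)$ with $M^{-1}I\preceq R\preceq MI$. All functions are measurable and of polynomial growth.*

*(a) If $F_j$ does not depend on the $j$th coordinate, then $\operatorname{Var}F(N)\le C\sum_jE(F(N)-F_j(N))^2$.*

*(b) For $\ell\in\{2,4\}$, $\ \|\sum_j(f_j(N_j)-Ef_j(N_j))\|_\ell^2\le C\sum_j\|f_j\|_\ell^2$.*

*(c) For every matrix $A$, $\ (\operatorname{Var}\,p^\top Aq)^{1/2}\le C\|A\|\,\big(|p|_2|q|_\infty+|p|_\infty\|Eq\|\big)$.*

*(d) If $|f_j|\le\beta_j$, the centered sum in (b) has sub-Gaussian norm at most $C(\sum_j\beta_j^2)^{1/2}$.*

*Proof.* Write $N=N'+N''$ with independent $N'\sim N(0,R-M^{-1}I)$ and $N''\sim N(0,M^{-1}I)$. Let $\bar F(y)=EF(y+N'')$. Then $\nabla\bar F(y)=M\,E[F(y+N'')N'']$, so Bessel's inequality gives
$$\|\nabla\bar F(y)\|^2\le M\operatorname{Var}F(y+N''). \tag{7}$$

(a) By (7) and the Gaussian Poincaré inequality, $\operatorname{Var}F\le(1+M^2)E\operatorname{Var}(F\mid N')$. Given $N'$, the coordinates of $N$ are independent, and the Efron–Stein inequality concludes.

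(b) The case $\ell=2$ follows from (a). For $\ell=4$, take the $f_j$ centered and put $F=\sum_jf_j$ and $\sigma^2=\sum_j\|f_j\|_4^2$. Apply (a) to $F^2$, using $F^2-(F-f_j)^2=f_j(2F-f_j)$. Together with the case $\ell=2$, this gives $\|F\|_4^4\le C\sigma^4+C\sigma^2\|F\|_4^2$, so $\|F\|_4\le C\sigma$.

(c) Replacing $p_j$ and $q_j$ by zero changes $p^\top Aq$ by $p_j(Aq)_j+q_j(A^\top p)_j-A_{jj}p_jq_j$. By (b),
$$\|(Aq)_j\|_4\le|(AEq)_j|+C\|A\||q|_\infty,\qquad \sum_j\|(A^\top p)_j\|_4^2\le C\|A\|^2|p|_2^2 .$$
Now use (a) and Hölder's inequality.

(d) With $F=\sum_jf_j$, apply Hoeffding's inequality to $F-\bar F(N')$ given $N'$. By (7), $\bar F$ is $(M\sum_j\beta_j^2)^{1/2}$-Lipschitz, so Gaussian concentration handles $\bar F(N')$. □

### A.3 The likelihood ratio between clusters

Put $\partial^*V(t)=tV(t)-V'(t)$. Define the array $s^z$ by
$$s^z_{jk}=\int h_k\,\partial^*V_{j,z}\,d\gamma=\int h_k'V_{j,z}\,d\gamma .$$
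Then $V_j^{s^z}=V_{j,z}$ in (3), and $s^1=0$. We write $s_{\le m}$ for truncation at degree $m$ and $s_{j\cdot}$ for the $j$th row.

Fix $j$ and $z$, and drop these indices. Let $\varphi_y$, $|y|\le1$, be the flow of $\dot t=V(t)$. By (2), $Q(\varphi_y(t))$ solves $\dot x=a+bx$, so $Q\circ\varphi_1=\mu+\sigma Q$. In cluster $z$ we therefore have $Q^{-1}(X_j)=\varphi_1(N_j)$. Gronwall's lemma gives
$$|\varphi_y(t)-t|\le C\epsilon_j(1+|t|),\qquad|\varphi_{\pm1}(t)-t\mp V(t)|\le C\epsilon_j^2(1+|t|). \tag{8}$$
By Liouville's formula, the image of $\gamma$ under $\varphi_y$ has density $\exp\int_0^y(\partial^*V)\circ\varphi_{-y'}\,dy'$ with respect to $\gamma$. The exponent is at most $C\epsilon_j(1+t^2)$ in absolute value. Call it $\lambda$ when $y=1$. In particular,
$$\|e^\lambda-1\|_2\le C\epsilon_j . \tag{9}$$

**Lemma 2.** *(a) Uniformly in $j$ and $z$, $\|\lambda-\partial^*V\|_2=o(\epsilon_j)$ and $\int\lambda\,d\gamma=-\frac12\|\partial^*V\|_2^2+o(\epsilon_j^2)$.*

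*(b) We have $\|s^z_{j\cdot}\|\le C\epsilon_j$. For $m$ large, uniformly in $x\in\mathbf R^K$, the arrays $s=\sum_zx_zs^z$ and $\delta=\sum_zx_z\delta_z$ satisfy*
$$\|s\|\le C\|\delta\|,\qquad\|s-s_{\le m}\|=o(1)\|\delta\|,\qquad\sum_j\sum_{k=2}^ms_{jk}^2\ge\frac{\|\delta\|^2}{2M}.$$

*Proof.* By Assumption 1 and the Arzelà–Ascoli theorem, the family $\mathcal F=\{\partial^*v,\partial^*u:g\in\mathcal G\}$ is relatively compact in $L^2(\gamma)$. It is dominated by $C(1+t^2)$, so it is also relatively compact in $L^4(\gamma)$.

(a) The densities above are bounded in $L^2(\gamma)$, so $\|f\circ\varphi_y\|_2\le C\|f\|_4$ for every $f$. Approximate $\mathcal F$ in $L^4$ by finitely many Lipschitz functions and use (8). This gives $\|f\circ\varphi_y-f\|_2\to0$ uniformly over $\mathcal F$ and $|y|\le1$, which proves the first claim. The second follows by expanding $\int e^\lambda\,d\gamma=1$ to second order, with a remainder $O(\epsilon_j^3)$.

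(b) The family $\mathcal F$ is bounded in $L^2$, and its Hermite tails vanish uniformly. This gives the upper bounds. For the lower bound, note that $\sum_{k\ge2}s_{jk}^2\ge\sum_{k\ge2}s_{jk}^2/k=\operatorname{Var}_\gamma V_j^s$, and use Assumption 3. □

Suppose now that the copula is common. Put $A=R^{-1}-I$ and $S_s=S(s,R,N)$. Call a sequence of arrays in $\mathbf R^{dm}$ *flat* if $\|s\|$ is bounded and $\max_j\|s_{j\cdot}\|$ is negligible. The proof of (b) below is the integration-by-parts argument of the Malliavin–Stein method [13].

**Lemma 3.** *Under $P_1$:*

*(a) $S_s$ is centered and $M^{-1}\|s\|^2\le ES_s^2=\|s\|^2+E[(V^s)^\top AV^s]\le M\|s\|^2$.*

*(b) If $s$ is flat and $ES_s^2\to\sigma^2$, then $S_s$ converges in law to $N(0,\sigma^2)$.*

*(c) $\log(dP_z/dP_1)=S_{s^z}-\frac12ES_{s^z}^2+o_P(1)$.*

*Proof.* Write $V=(V^s_j(N_j))_j$ and first let $s$ have finite degree. Since $\partial^*h_{k-1}=\sqrt k\,h_k$, we have $S_s=\sum_j\{V_j(R^{-1}N)_j-V_j'\}$. Gaussian integration by parts gives $E[S_sF]=E[V^\top\nabla F]$. Put
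$$J=V^\top\nabla S_s=V^\top R^{-1}V+\sum_jV_jV_j'(R^{-1}N)_j-\sum_jV_jV_j'' .$$

(a) We get $ES_s^2=EJ=E[V^\top R^{-1}V]+\sum_j\|V_j'\|_2^2$. Also $\sum_j(\|V_j\|_2^2+\|V_j'\|_2^2)=\|s\|^2$. This proves (a) for finite degree, and it extends to square-summable arrays by continuity.

(b) The $L^8$ norms of $V_j$, $V_j'$ and $V_j''$ are at most $C^m\|s_{j\cdot}\|$. By Lemma 1(b, c), each of the three terms of $J$ has negligible variance. The characteristic function $\chi$ of $S_s$ then satisfies
$$\chi'(y)=-yE[Je^{iyS_s}]=-y\sigma^2\chi(y)+o(1),$$
locally uniformly in $y$. Hence $\chi(y)\to e^{-\sigma^2y^2/2}$.

(c) Take $s=s^z$. Let $\Delta_j=\varphi_{j,-1}(N_j)-N_j$ and $\tilde\Delta=\Delta+V$. The form of the Gaussian copula density gives
$$\log\frac{dP_z}{dP_1}=\sum_j\lambda_j(N_j)+V^\top AN-\tilde\Delta^\top AN-\tfrac12\Delta^\top A\Delta .$$
By Lemmas 1(b) and 2(a), the first term is $\sum_j\partial^*V_j(N_j)-\frac12\|s\|^2+o_P(1)$.

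By (8), $|\tilde\Delta|_2\le C\epsilon$. Since $(AR)_{jj}=0$, the variable $(AN)_j$ is independent of $N_j$. So $\tilde\Delta^\top AN$ is centered, and it is $o_P(1)$ by Lemma 1(c).

Finally, $E|\Delta^\top A\Delta-V^\top AV|\le C\epsilon$, and $\operatorname{Var}(V^\top AV)\le C\epsilon^2$ by Lemma 1(c). Adding the terms and using (a) proves (c). □

Part (c) used only Assumptions 1 and 2 and $\epsilon\to0$.

### A.4 The covariance matrix of the features

Here the $R_z$ may differ. Let $\Xi$ be the $dm\times K$ matrix with columns $\sqrt{\pi_z}\,(s^z-\sum_y\pi_ys^y)_{\le m}$, and put $B=\Xi\Xi^\top$. It has rank at most $K-1$, and the columns of $\Xi_1$ are $\sqrt{\pi_z}\,\nu_z$. By Lemma 2(b), $\|\Xi_1x\|\le C\|\Xi_+x\|$ for all $x$. Hence there is a matrix $L$ with
$$\Xi_1=L\,\Xi_+,\qquad\|L\|\le C. \tag{10}$$

**Lemma 4.** *With probability tending to one, the first two parts of the sample are such that the following hold, expectations being taken over a new observation.*

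*(a) In every cluster, $\|h_k(\hat N_j)-h_k(N_j)\|_4$ is negligible uniformly in $j$ and $k\le m$.*

*(b) $E_z\hat N\approx\nu_z$ for every $z$.*

*(c) $\hat\Gamma\approx\sum_z\pi_z\operatorname{diag}(R_z,R_z^{\odot2},\dots,R_z^{\odot m})+B$.*

*Proof.* Let $F_j$ be the marginals of the mixture and $F_{j,z}$ those of cluster $z$. For a sample of size $n'$, the Dvoretzky–Kiefer–Wolfowitz inequality $P(\|\hat F_j-F_j\|_\infty>x)\le2e^{-2n'x^2}$ [9] gives $E\|\hat F_j-F_j\|_\infty^2\le1/n'$. By (5) and Markov's inequality, with probability tending to one,
$$\sum_j\|\hat F_j-F_j\|_\infty^2\le e^{-m^3/2}. \tag{11}$$
Fix such a first part.

(a) By (9), $\|F_j-F_{j,z}\|_\infty\le C\epsilon_j$. The map $[\Phi^{-1}(\cdot)]_m$ is $\sqrt{2\pi}\,e^{m^2/2}$-Lipschitz, and $F_{j,z}(X_j)=\Phi(N_j)$ in cluster $z$. So $\hat N_j-[N_j]_m$ is uniformly negligible, and (6) gives (a).

(b) Let $f$ be $h_k(\hat N_j)$, viewed as a function of $Q_j^{-1}(x_j)$. By (a) and (9),
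$$E_zh_k(\hat N_j)-E_1h_k(\hat N_j)=\int f\,(e^\lambda-1)\,d\gamma=\int(h_k\circ\varphi_1-h_k)\,d\gamma+O(\epsilon_je^{-cm^2}).$$
By Taylor's formula, (6) and (8), the last integral is $s^z_{jk}+O(C^m\epsilon_j^2)$. Since $\sum_j\epsilon_j^2\le C$, the mean feature vectors of clusters $z$ and $1$ differ by $s^z_{\le m}$, up to a negligible vector.

Under the mixture, $[\Phi^{-1}(F_j(X_j))]_m$ is centered. So $E\hat N\approx0$ by (11), and (b) follows.

(c) By the computation in (b), the between-cluster covariance is $\approx B$. For a unit array $x$, part (a) and Lemma 1(b) show that $\sum_{j,k}x_{jk}\{h_k(\hat N_j)-h_k(N_j)\}$ has negligible variance in each cluster. By (4) and $\|R_z^{\odot k}\|\le M$, the covariance in cluster $z$ is therefore $\approx\operatorname{diag}(R_z^{\odot k})_{k\le m}$.

It remains to bound the sampling error. By Lemma 1(d) and (6), the centered feature vector has sub-Gaussian norm $\beta\le(Cm)^{Cm}$ in every direction. For such a vector in $\mathbf R^p$, the second-moment matrix of $n'\ge p$ copies is within $C\beta^2\sqrt{p/n'}$ of its expectation with probability at least $1-2e^{-cp}$ [16, Remark 5.40]. With $p=dm$, this error is negligible by (5). The correction for the sample mean is negligible by Markov's inequality. □

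### A.5 Proof of Theorem 1

Suppose the theorem fails for some $\alpha$. Then there is a sequence of models as in Section A.1 along which the conclusion fails with probability greater than $\alpha$. We can fix the first two parts of the sample so that the statements of Lemma 4 hold and the conditional probability of failure exceeds $\alpha/2$. We show that this probability tends to zero along a subsequence. We may assume that $K$ is constant and that $\pi$ converges.

**Step 1: removing the copula.** By Lemma 4(c), $\hat\Gamma_{11}\approx R+B_{11}$. The operator norm is submultiplicative for $\odot$, so $\hat\Gamma_{11}^{\odot k}\approx(R+B_{11})^{\odot k}$ for $k\le m$. For $k\ge2$,
$$(R+B_{11})^{\odot k}-R^{\odot k}=B_{11}\odot H_k,\qquad H_k=\sum_{i=0}^{k-1}(R+B_{11})^{\odot i}\odot R^{\odot(k-1-i)} .$$
Each term of $H_k$ has $k-1\ge1$ factors of bounded norm, so $\|H_k\|\le C^k$. The matrix $B_{11}$ is a sum of $K$ matrices $yy^\top$ with $\max_j|y_j|\le C\epsilon$, and $(yy^\top)\odot H_k=\operatorname{diag}(y)H_k\operatorname{diag}(y)$. Hence $B_{11}\odot H_k$ is negligible, and
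$$\hat B\approx B_{++},\qquad\hat\Gamma_{1+}\approx B_{1+}=LB_{++}.$$
By Weyl's inequality, $r\le K-1$. This settles the case $K=1$. If $K\ge2$, Lemma 2(b) gives $\|B_{++}\|\ge c$, so $r\ge1$. We may assume that $r$ is constant.

**Step 2: the directions.** Put $\tilde L=\binom LI$, so that $\Xi=\tilde L\,\Xi_+$. Define
$$W=\Xi\,\Xi_+^\top\hat U\hat\Lambda^{-1}=\tilde LB_{++}\hat U\hat\Lambda^{-1}.$$
Since $\hat B\hat U=\hat U\hat\Lambda$ and $\|\hat\Lambda^{-1}\|\le\tau^{-1}$, we have
$$\hat W\approx W\approx\tilde L\hat U .$$
The singular values of $W$ therefore lie in $[1/2,C]$. Each column $s$ of $W$ satisfies $\|s_{j\cdot}\|\le C\tau^{-1}\epsilon_j$, so $Wx$ is flat for bounded $x$.

Next, $\|\hat B-\hat U\hat\Lambda\hat U^\top\|\le\tau$, because the negative eigenvalues of $\hat B$ are negligible. Consequently
$$\hat W\hat\Lambda\hat W^\top\approx W\hat\Lambda W^\top=B+O(\tau). \tag{12}$$
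The first block of (12) gives $\hat R=R+O(\tau)$. Hence $\hat A:=\hat R^{-1}-I$ equals $A+O(\tau)$.

Let $\Pi$ project onto the orthogonal complement of the range of $W$. By (12), $\|\Pi\Xi\|^2=\|\Pi B\Pi\|=O(\tau)$. Since $s^1=0$, each $s^z_{\le m}$ is a bounded combination of the columns of $\Xi$. With Lemma 2(b), we obtain bounded vectors $x_z\in\mathbf R^r$ such that
$$\|s^z-Wx_z\|\to0. \tag{13}$$
Along a subsequence we may take the $x_z$ constant. By Lemma 2(b) and Assumption 2, their mutual distances lie in $[c,C]$.

**Step 3: the statistics.** We work under $P_1$. Let $\hat s$ and $s$ be corresponding columns of $\hat W$ and $W$. Put $\hat p_j=V_j^{\hat s}(\hat N_j)$ and $p_j=V_j^s(N_j)$. Then $S(\hat s,\hat R,\hat N)-S_s$ equals
$$\sum_{j,k}\{\hat s_{jk}h_k(\hat N_j)-s_{jk}h_k(N_j)\}+(\hat p-p)^\top\hat A\hat N+p^\top(\hat A-A)\hat N+p^\top A(\hat N-N).$$
By Step 2 and Lemma 4, the quantities $|\hat p-p|_2$, $|p|_\infty$ and $|\hat N-N|_\infty$ are negligible. Moreover, $|p|_2\le C^m$, and $|\hat N|_\infty$ and $\|E_1\hat N\|$ are bounded.

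The first term has negligible variance by Lemma 1(b). By Lemma 1(c), so do the second and fourth, and the third has standard deviation at most $C^m\tau\to0$. Write $S_W\in\mathbf R^r$ for the vector of the $S_s$ over the columns of $W$. We have shown that
$$Y=S_W+c_m+o_{P_1}(1) \tag{14}$$
for deterministic vectors $c_m$. These need not be small, which is why the algorithm centers $Y$.

**Step 4: the Gaussian limit.** By Lemma 3(a), along a subsequence the covariance of $S_W$ converges to a matrix $\Sigma$ with eigenvalues in $[c,C]$. By Lemma 3(b) and the Cramér–Wold device, $S_W$ converges in law to $N(0,\Sigma)$ under $P_1$. By (13) and Lemma 3(a, c),
$$\log\frac{dP_z}{dP_1}=x_z^\top S_W-\tfrac12x_z^\top\Sigma x_z+o_{P_1}(1). \tag{15}$$
Le Cam's first and third lemmas [15, Chapter 6] show that $P_z$ and $P_1$ are mutually contiguous and that $S_W$ converges to $N(\Sigma x_z,\Sigma)$ under $P_z$. By (14), under the mixture $Y-c_m$ converges in law to
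$$H=\sum_z\pi_zN(\Sigma x_z,\Sigma).$$

**Step 5: the fit.** The marginal distribution functions of $H$ are continuous and strictly increasing. So the sample medians of $Y-c_m$ converge in probability to the medians of $H$. The empirical distribution function of the centered $Y$ then converges uniformly, in probability, to that of the centered $H$.

Each median of $H$ lies between the smallest and largest component means of that coordinate. The centered $H$ thus belongs to $\Theta$ for a constant $D$ depending only on $M$.

The distribution functions in $\Theta$ are uniformly Lipschitz, and the net and the grid become dense. Every limit point of the fitted mixture therefore has the distribution function of the centered $H$. Finite Gaussian mixtures are identifiable [17] and $\Theta$ is compact. Hence $P(\hat K=K)\to1$, and the fitted parameters converge in probability up to relabelling.

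**Step 6: conclusion.** The posterior probabilities of $H$ at a point $y$ are proportional to $\pi_z\exp(x_z^\top y-\frac12x_z^\top\Sigma x_z)$. By (14), (15) and Step 5, $\hat w_z(X)-w_z(X)\to0$ in probability under $P_1$. By contiguity, the same holds under the mixture. These differences are bounded, so $\sum_z\int|\hat w_z-w_z|\,dP\to0$ in probability. This is the desired contradiction.

For the last claim of the theorem, if $\hat z$ maximizes $\hat w_z(x)$, then $\max_zw_z(x)-w_{\hat z}(x)\le\sum_z|\hat w_z(x)-w_z(x)|$. □

### A.6 Proof of Theorem 2

We argue by contradiction along a sequence, as above. Lemma 4(c) gives $\hat\Gamma_{1+}\approx B_{1+}$ whatever the $R_z$ are. So $r\le K-1$, which settles the case $K=1$.

With $\Pi=I-\hat U\hat U^\top$, we have $\|\Pi B_{1+}\|\le2\tau$. By (10), $B_{11}=B_{1+}L^\top$, so
$$\|\Pi\Xi_1\|^2=\|\Pi B_{11}\Pi\|\le C\tau .$$
Thus $\|\nu_z-\hat U\hat U^\top\nu_z\|\to0$ for every $z$. In particular, $r\ge1$ when $K\ge2$.

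By Lemmas 1(b) and 4(a, b), in cluster $z$,
$$Y=\hat U^\top N+\hat U^\top\nu_z+o_P(1).$$
Along a subsequence, $Y$ therefore converges in law to a mixture of $K$ Gaussians. Their covariance eigenvalues lie in $[1/M,M]$. Their means, the limits of the $\hat U^\top\nu_z$, are bounded and at least $1/M$ apart. Step 5 above applies unchanged. Since $\sum_z\pi_z\nu_z=0$, we get $\hat\pi_z-\pi_z\to0$ and $\|\hat\nu_z-\hat U\hat U^\top\nu_z\|\to0$ in probability. □

### A.7 Proofs of the lower bounds

*Proof of Theorem 3.* Here constants may depend on $g$ and $C_0$. Draw $\xi$ uniformly, and let $\xi'$ be an independent draw from its posterior. The data have the same joint law with $\xi'$ as with $\xi$.

Given the labels, the columns of the data are independent. Column $j$ has one of two densities $f_\pm$, according to $\xi_j$. By (9), their Hellinger affinity is at least $(1-C/d)^n\ge c_0>0$. The products $\xi_j\xi_j'$ are independent given the labels, and their common mean is
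$$\frac12\int\frac{(f_+-f_-)^2}{f_++f_-}\ \le\ 1-\Big(\int\sqrt{f_+f_-}\Big)^2\ \le\ 1-c_0^2 .$$
This mean is nonnegative. So $|\xi^\top\xi'|/d\le1-c_0^2/2$ with probability tending to one.

Fix such a pair, and let $\ell,\ell'$ be the two log-likelihood ratios of cluster 2 to cluster 1. The law $P_1$ does not depend on $\xi$. By Lemma 3(c) and the central limit theorem, under $P_1$ the pair $(\ell,\ell')$ is asymptotically normal, with fixed means, fixed positive variances and correlation $\xi^\top\xi'/d$. The events $\{\ell>1,\ell'<-1\}$ and $\{\ell>1,\ell'>1\}$ thus have probability at least $c$, uniformly over such pairs for large $d$.

Under $\xi$, the excess risk of a rule is $\frac12E_1[|e^\ell-1|\,;\,\text{the rule differs from the Bayes rule}]$. Whichever labellings are used for $\xi$ and $\xi'$, at every point of one of the two events the rule differs from one of the two Bayes rules. The two excess risks therefore sum to at least $c$. They have the same expectation, and the theorem follows. □

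*Proof of Proposition 2.* Given $\xi$, the likelihood ratio of one observation $x$ is $\sum_k\rho^kc_kh_k(\xi^\top x/\sqrt d)$, where $c_k=\{h_k(1)+h_k(-1)\}/2$. Here $c_0=1$, $c_1=c_2=c_3=0$, and $|c_k|\le C^k$ by (6).

Let $\xi'$ be an independent copy of $\xi$. By (4), the component of degree $l$ of $d\mathbb P/d\mathbb Q$ has squared norm
$$E(\xi^\top\xi'/d)^l\sum_{k_1+\dots+k_n=l}\ \prod_i\rho^{2k_i}c_{k_i}^2 .$$
A nonzero product has at most $l/4$ nonzero indices, so there are at most $2^ln^{l/4}$ of them. Also $E|\xi^\top\xi'/d|^l\le(l/d)^{l/2}$. The squared norms for $1\le l\le\kappa$ thus sum to at most
$$\sum_{l\ge4}\big(Cn^{1/4}\sqrt{\kappa/d}\big)^l\to0 .$$
The Cauchy–Schwarz inequality concludes. □

### A.8 Verification of Example 1

We have $v(t)=g(Q(t))/\Phi'(t)$ and $u'=1+Qv'$. Rescaling $g$ multiplies $v$ by a constant and leaves $u$ unchanged. In all three cases $v$ is even and locally Lipschitz, so it suffices to bound $v'$ and $Qv'$ as $t\to\infty$. Let $\omega=(1-\Phi)/\Phi'$ be Mills' ratio, so that $t\omega\to1$ and $\omega'=t\omega-1=O(t^{-2})$.

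For the Laplace density, $v=\omega$ on $t>0$. For the logistic density, $v=\Phi\omega$. In both cases $v'=O(t^{-2})$ and $Q=O(t^2)$.

For the Student density with $k$ degrees of freedom, put $x=Q(t)$. Then
$$Qv'=t\omega(t)\,\frac{xg(x)}{1-G(x)}+\frac{xg'(x)}{g(x)}\ \longrightarrow\ k-(k+1).$$
So $Qv'$ is bounded, and hence so is $v'$. □
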